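# Multi-Subspace Matrix Recovery When Almost Every Entry of Every Column Is Permuted

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an $M\times N$ matrix whose columns lie on polynomially many unknown $r$-dimensional subspaces. Every column is independently permuted, and only $k$ of its entries, at unknown positions, are guaranteed to stay in place. The permutations are arbitrary up to a uniformly random relabeling of the coordinates. We assume no clean columns, no separation between subspaces and no incoherence. For every fixed $\varepsilon>0$, given a sufficiently large polynomial number of columns, a polynomial-time algorithm restores all but $M^{\varepsilon}r^7(M/k)^2$ entries per column on average, to any prescribed inverse-polynomial precision. For Gaussian or other log-concave columns, $r^7$ improves to $r^2$. For entries in $[-1,1]$, a variant has mean squared error $M^\varepsilon r(M/k)^2$ per column, and tolerates columns that are only near the subspaces. When $r\ge2$ and $k\le M/20$, every estimator incurs $\Omega(\min\{M,r(M/k)^2\})$ under both losses, even for one known subspace. Up to a factor $M^\varepsilon$, the worst-case threshold is therefore $k=\sqrt{Mr}$ for squared error, and $k=\sqrt M$ for entrywise restoration when $r=M^{o(1)}$.

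## 1 Introduction

### 1.1 Background and Motivation

Faulty record linkage and anonymization by swapping both keep the values in a column and destroy their positions. Undoing the damage requires structure shared across columns. Xie and Fan (2025) proposed a union of low-dimensional subspaces as this structure, which allows the matrix to have full rank. Their method detects the unpermuted columns, estimates the subspaces from them, and then classifies and repairs the other columns.

This raises a basic question: how much of the original order must survive for recovery to be possible in polynomial time? If every column is permuted, there is nothing clean to estimate the subspaces from. If the subspaces are close, columns may be impossible to classify. We show that neither difficulty prevents recovery. For small $r$, a little more than $\sqrt M$ correctly placed entries per column suffice, and fewer than $\sqrt M$ do not.

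### 1.2 Related Work

Yao, Peng and Tsakiris (2021) prove generic identifiability for one subspace. Their efficient pipeline needs many columns that share one permutation. Tang et al. (2023) use nuclear norm minimization for low-rank matrices with permuted blocks. Xie and Fan (2025) give an approximate analysis of one step of their classifier, with the true subspace supplied. With a known subspace the problem is shuffled regression, which has been studied for sparse permutations (Slawski and Ben-David 2019) and for unrestricted ones (Hsu, Shi and Sun 2017; Lufkin, Wu and Xu 2024; Gong, Wu and Xu 2026).

Robust PCA can correct dense random errors in an incoherent low-rank matrix (Ganesh et al. 2010). Kong, Qiao and Sen (2023) treat an arbitrary single subspace with few errors per column. Guarantees for noisy subspace clustering (Soltanolkotabi, Elhamifar and Candès 2014) and high-rank completion (Eriksson, Balzano and Nowak 2012) restrict the geometry of the subspaces. We know of no earlier polynomial-time recovery guarantee for a full-rank multi-subspace matrix with every column permuted.

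Our method builds on several existing ideas.

- Rank penalties in a polynomial or kernel feature space appear in Ongie et al. (2017) and Fan and Chow (2019). Those programs are nonconvex.
- Sum-of-squares norms were used for tensor completion by Barak and Moitra (2016) and Foster and Risteski (2019). Trading degree against a small power of the number of components goes back to Hopkins and Li (2018) and Kothari, Steinhardt and Steurer (2018).
- Transferring a certificate from Gaussian to subgaussian noise by Talagrand's theorem is due to Diakonikolas et al. (2024).
- Our sieve is related to the log-density argument of Bhaskara et al. (2010) and the reweighting of Barak, Kothari and Steurer (2017).
- Discarding a few coordinates in place of assuming incoherence follows Kelner et al. (2023). The debiasing in Step 1 is the usual correction for label noise (Natarajan et al. 2013).

### 1.3 Contributions of This Work

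The main result, Theorem 1, restores individual entries of an arbitrary multi-subspace matrix when only $M^{1/2+\varepsilon}\,\mathrm{poly}(r)$ entries per column are in place. Theorem 2 gives a nearly minimax squared error for every $r$, and covers some nonlinear models. Theorem 3 is the lower bound. Both upper bounds need randomly located permutations and $N\ge M^C$ columns for a large constant $C$. The results are asymptotic, and we report no experiments.

## 2 Methodology

### 2.1 Problem Formulation

Fix constants $\varepsilon\in(0,1)$ and $c\ge1$. Let $\mathbf G=[g_1,\dots,g_N]\in\mathbb R^{M\times N}$, and let $\mathcal S_1,\dots,\mathcal S_L$ be unknown subspaces of dimension at most $r$, where $1\le r\le M$ and $L\le M^c$. We observe
$$\tilde g_j=\mathbf P_jg_j,\qquad j\in[N],$$
where each $\mathbf P_j$ is an unknown permutation matrix with $k_j\ge k\ge2$ fixed points. The algorithm knows $\varepsilon,c,r,k$, but not the $k_j$. Permutations preserve the largest absolute entry, so we rescale it to $1$. The target precision is $\delta=M^{-c}$.

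We use two losses $D(x,y)=\sum_i\ell(x_i,y_i)$, one for each version of the algorithm. Both versions set
$$\Lambda=M^{\varepsilon/40},\qquad \sigma=(M/k)\log M,\qquad \rho=\Lambda^3\sigma\sqrt K .$$
The remaining parameters are as follows.

| Version | $\ell(v,v')$ | $\kappa$ | $K$ | $b$ |
|---|---|---|---|---|
| Entrywise | $\min\{1,\lvert v-v'\rvert/\delta\}$ | $\Lambda^{-2}h^{-1/2}$ | $\Lambda^{10}rh^2$ | $\rho/\kappa$ |
| Squared error | $(v-v')^2$ | $\Lambda^{-1}$ | $\Lambda^6r$ | uniform on $\{2^i:0\le i\le\lceil\log_2M\rceil\}$ |

Here $h=2r$ in general, and $h=\log^4M$ for log-concave columns. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and identify $A\subseteq[M]$ with its coordinate subspace.

### 2.2 Proposed Method

The method runs many random trials and then chooses the best result separately for each column. A trial aims to repair only an inverse-polynomial fraction of the columns. Its constants $d$, $q$ and $q_0$, and the number $m$ of trials, are fixed in Appendix B.1.

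**Step 1: Unbiased views.** Guess a number $k'$ of fixed points and put $\alpha=(k'-1)/(M-1)$. Given active coordinates $A$, a scale $t$ and current estimates $x_j$, define
$$f_{ji}(v)=\mathbf 1_{i\in A}\operatorname{clip}\Big(\frac{v-x_{ji}}t\Big),\qquad \bar f_{ji}=\frac1M\sum_lf_{ji}(\tilde g_{jl}),\qquad z_{ji}=\bar f_{ji}+\frac{f_{ji}(\tilde g_{ji})-\bar f_{ji}}\alpha, \tag{1}$$
where clip truncates to $[-1,1]$. The mean $\bar f_{ji}$ does not depend on the permutation. For fixed parameters and a correct guess, the *view* $z_j$ is unbiased for the clipped residual $u_j=(f_{ji}(g_{ji}))_i$. We write $\xi_j=z_j-u_j$, and $Z,U,\Xi$ for the corresponding matrices.

**Step 2: Denoising.** Let $d$ be even. Give the homogeneous polynomials of degree $d$ in $\omega\in\mathbb R^M$ the inner product of $L^2(\mathcal N(0,I))$, and identify each polynomial with its coordinates in an orthonormal basis. For $X\in\mathbb R^{M\times N}$ define
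$$\|X\|_\diamond=\min\Big\{\sum_js_j+\sqrt N\,\big\|[p_1,\dots,p_N]\big\|_*\ :\ s_j+p_j(\omega)-\langle x_j,\omega\rangle\text{ is a sum of squares for all }j\Big\}. \tag{2}$$
The minimum is over scalars $s_j$ and such polynomials $p_j$. This norm plays the role of the nuclear norm for unions of subspaces. For a subspace $H$, the denoiser is
$$\widehat X=\operatorname*{argmin}_{x_1,\dots,x_N\in H}\ \tfrac12\|Z-X\|_F^2+\Lambda\sigma\|X\|_\diamond . \tag{3}$$

**Step 3: Subspace search.** The *sieve* takes vectors $v_1,\dots,v_N$ of norm at most one. Put $\mu=(\kappa/6)^4/r$ and $I_0=[N]$. For $i=0,\dots,q$:

- Let $W_i$ be spanned by the eigenvectors of $|I_i|^{-1}\sum_{l\in I_i}v_lv_l^\top$ with eigenvalue above $\mu/(2\Lambda)$.
- Draw $j\in I_i$ and $\theta\in[0,1]$ uniformly, and set $I_{i+1}=\{l\in I_i:\langle\Pi_{W_i^\perp}v_j,v_l\rangle^2\ge\theta\}$.

The sieve returns $W_i$ for a uniformly random $i$, with $W_i=\{0\}$ once $I_i$ is empty. Its output has dimension at most $2\Lambda/\mu$. The search alternates denoising and sieving.

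> **Algorithm 1: Search$(Z,A,T)$.** Set $R=\sqrt M+\rho$. Repeat the following $q_0+1$ times, then return $T$.
> 1. Solve (3) with $H=A\cap T^\perp$.
> 2. Set $v_j=\hat x_j/(6R)$ if $\|\hat x_j\|\le6R$, and $v_j=0$ otherwise.
> 3. Add the output of the sieve to $T$, and set $R\leftarrow2\kappa R+2\rho+b$.

**Step 4: Matrix recovery.** A trial applies the search at successively finer scales.

> **Algorithm 2: One trial.** Draw $k'$ uniformly from $\{k,\dots,M\}$. Set $A=[M]$, $T=\{0\}$, $t=2$ and all $x_j=0$. While $t>\delta/M$:
> 1. Form $Z$ by (1) and set $T\leftarrow\text{Search}(Z,A,T)$.
> 2. Set $x_j\leftarrow x_j+t\,\Pi_Tz_j$ for all $j$.
> 3. Remove from $A$ every $i$ with $(\Pi_T)_{ii}>(8\Lambda b)^{-2}$. Set $T\leftarrow\Pi_AT$, $x_j\leftarrow\Pi_Ax_j$ and $t\leftarrow t/\Lambda$.

In the squared-error version, a trial draws $k'$ and $b$, and performs lines 1 and 2 once with $t=1$.

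After each trial, round an orthonormal basis of $T$, and the coefficients of each $x_j$ in that basis, to multiples of $M^{-c-6}$. Multiply them and clip the result to obtain $x_j^\circ$. The trial's *candidate* for column $j$ is the rearrangement $y$ of $\tilde g_j$ that minimizes $D(y,x_j^\circ)$. Ties are broken by a fixed rule applied to the sorted column.

The output $\hat g_j$ is the candidate, among those of $m$ independent trials, that minimizes $D(\tilde g_j,y)$.

## 3 Theory for Matrix Recovery

**Assumption 1.** $\mathbf P_j=Q_j\mathbf P_j^0Q_j^\top$, where $\mathbf P_j^0$ is an arbitrary permutation matrix with at least $k$ fixed points. The $Q_j$ are independent uniform permutation matrices, independent of $\mathbf G$ and of all the $\mathbf P_j^0$.

This covers keeping $k$ random entries and shuffling the rest, random derangements of the rest, and random pairwise swaps. Clean columns are allowed but not required.

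**Assumption 2.** $M\ge M_0$ and $N\ge M^C$, where $M_0$ and $C$ are sufficiently large constants depending only on $\varepsilon$ and $c$.

**Theorem 1 (Entrywise restoration).** *Under Assumptions 1 and 2, the entrywise algorithm runs in time $NM^{O_{\varepsilon,c}(1)}$ and outputs a rearrangement of each column with the following guarantees.*

*(a) For every $\mathbf G$ whose columns lie in $\mathcal S_1\cup\dots\cup\mathcal S_L$,*
$$\frac1N\,\mathbb E\,\#\big\{(i,j):|\widehat G_{ij}-G_{ij}|\ge\delta\big\}\le M^\varepsilon r^7\Big(\frac Mk\Big)^2 .$$

*(b) Suppose that, before rescaling, the columns are independent and each is drawn from one of $L$ log-concave laws, the $l$-th supported on $\mathcal S_l$. Then, with $h=\log^4M$, the bound holds with $r^2$ in place of $r^7$.*

If the distinct values in each column differ by at least $\delta$, every entry not counted above is restored exactly. This is the case for integer data of magnitude at most $M^c$. The fraction of errors tends to zero once $k\ge M^{1/2+\varepsilon}r^{7/2}$ in (a), or $k\ge M^{1/2+\varepsilon}r$ in (b).

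**Theorem 2 (Squared error).** *Under Assumptions 1 and 2, the squared-error algorithm runs in time $NM^{O_{\varepsilon,c}(1)}$. For every $\mathbf G\in[-1,1]^{M\times N}$ and every choice of $L\le M^c$ subspaces of dimension at most $r$,*
$$\mathbb E\|\widehat{\mathbf G}-\mathbf G\|_F^2\le NM^\varepsilon r\Big(\frac Mk\Big)^2+C_0\sum_j\min_l\operatorname{dist}(g_j,\mathcal S_l)^2,$$
*where $C_0$ is an absolute constant.*

Theorem 2 also covers nonlinear families. Suppose $g_j=\mathbf U(\vartheta_j)\beta_j$, where $\vartheta_j$ lies in a unit cube of fixed dimension, $\|\beta_j\|\le M^c$, and $\mathbf U(\cdot)\in\mathbb R^{M\times r}$ is an unknown map that is $M^c$-Lipschitz in operator norm. A grid on the cube gives polynomially many subspaces, one of which is within distance $1$ of each column. After increasing $c$, the error per column is $O(M^\varepsilon r(M/k)^2)$.

**Theorem 3 (Lower bound).** *Let $M$ be even and sufficiently large, $r\ge2$ and $2\le k\le M/20$. Suppose each column keeps $k$ uniformly random entries and has the rest shuffled uniformly. There is a subspace of dimension at most $r$ with the following property. For every $N$ and every estimator, even one that knows the subspace, some $\mathbf G\in\{\pm1\}^{M\times N}$ with columns in it satisfies*
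$$\frac1N\,\mathbb E\,\#\big\{(i,j):|\widehat G_{ij}-G_{ij}|\ge1\big\}\ge c_0\min\Big\{M,\ r\Big(\frac Mk\Big)^2\Big\},$$
*where $c_0>0$ is an absolute constant.*

In this range of parameters, Theorem 2 is minimax up to a factor $O(M^\varepsilon)$. Theorem 1(a) is minimax up to $M^{\varepsilon+o(1)}$ when $r=M^{o(1)}$. Not knowing polynomially many subspaces thus costs almost nothing in the worst case.

The main difficulty in Theorem 1 is to keep errors from multiplying as the scale decreases. A squared-error bound alone lets the number of bad entries grow by $\Lambda^2$ at each scale. We instead split each column's error into two parts. One lies in the known subspace $T$, and is controlled by discarding coordinates of high leverage. The other is a linear function of the true column, and is large only on a small set of coordinates shared by the columns being repaired. That set remains unknown, but its size does not affect the size of the next such set.

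## 4 Conclusion and Future Directions

Given polynomially many columns with randomly located permutations, a multi-subspace matrix can be recovered in polynomial time without clean columns or geometric assumptions. For $r=M^{o(1)}$, about $\sqrt M$ correctly placed entries per column are necessary and sufficient to restore almost all entries.

Three questions remain. We do not know whether the factor $r^7$ in Theorem 1 can be reduced to $r$. The exponents in the running time and in the number of columns are far too large for practical use. Finally, Theorem 3 shows that fully shuffled columns need assumptions beyond a union of subspaces, and it would be useful to find the weakest ones that permit efficient recovery.

## Appendix A: Computational Complexity Analysis

We split the columns into batches of between $M^C$ and $2M^C$ columns and process the batches separately. The guarantees add over batches, so from now on $N\le2M^C$.

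Program (3) is a semidefinite program of size polynomial in $N$ and $M^d$, and its objective is strongly convex in $X$. A trial solves a bounded number of these programs, together with eigenvalue and assignment problems. There are polynomially many trials. We describe the numerical steps as exact. Accuracy $2^{-M}$ is attainable in polynomial time and is absorbed by the slack in the estimates below.

## Appendix B: Theory

### B.1 Notation and Choice of Constants

Constants in $O(\cdot)$ may depend on $\varepsilon$ and $c$, while $C_1,c_1$ denote absolute constants that may change between lines. We condition on $\mathbf G$ and the $\mathbf P_j^0$, except in Lemma 7(b).

For $J\subseteq[N]$, the matrix $X_J$ agrees with $X$ on the columns in $J$ and is zero elsewhere. Put $\operatorname{rms}_J(a_j)=(|J|^{-1}\sum_{j\in J}\|a_j\|^2)^{1/2}$. By Markov's inequality, at least three quarters of $J$ satisfy $\|a_j\|\le2\operatorname{rms}_J(a_j)$.

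Let $q_0$ be the least integer with $(2/\Lambda)^{q_0}\sqrt M\le1$. A trial runs $O(1)$ sieves. Each adds $O(\Lambda r/\kappa^4)$ dimensions, so always $\dim T\le K$. Also $\mu\ge M^{-4}$, $\|z_j\|\le3M^{3/2}$, $x_j\in T$ and $\|x_j\|\le M^2$.

The analysis follows a set of at least $M^{-c-3}N$ columns through a trial, shrinking it $O(1)$ times. Each use of Markov's inequality or of Lemma 7 keeps at least half of the set. When a sieve is reached with a guaranteed set size $\gamma N$, it uses the least $q$ with $\Lambda^q>1/\gamma$. By Lemma 5, it keeps a fraction at least $(M^{-4}/4)^q$, with probability at least $(\gamma M^{-4}/4)^q/(q+1)$.

This recursion fixes each $q=O(1)$ in advance. It gives a lower bound $\gamma_0=M^{-O(1)}$ on the relative size of every set encountered. It also gives a lower bound $p_0=M^{-O(1)}$ on the probability that all guesses and sieves in a trial are favorable. Neither bound depends on $d$ or $N$. We then choose an even constant $d$, the number $m$ and the constant $C$ so that
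$$\Lambda^d\ge5M^3/\gamma_0,\qquad m=\lceil M/(p_0\gamma_0)\rceil,\qquad M^C\ge\max\{(3M)^{2d},\ M^4/\gamma_0^2,\ mM^4\}. \tag{4}$$

### B.2 Prerequisite Knowledge

A random variable is *$s$-subgaussian* if its $\psi_2$ norm is at most $s$. A vector is $s$-subgaussian if all its unit-direction marginals are.

**Fact 1** (Talagrand's comparison; Vershynin 2018, §8.6). Let $\xi$ be a centered $s$-subgaussian vector, $\Gamma$ a standard Gaussian vector and $\mathcal K$ a bounded symmetric set. For $a\ge0$, with probability at least $1-2e^{-a^2}$,
$$\sup_{y\in\mathcal K}\langle\xi,y\rangle\le C_1s\Big(\mathbb E\sup_{y\in\mathcal K}\langle\Gamma,y\rangle+a\sup_{y\in\mathcal K}\|y\|\Big).$$

**Fact 2** (Hypercontractivity; O'Donnell 2014). A polynomial $p$ of degree at most $d$ in Gaussian variables satisfies $\mathbb Ep^4\le9^d(\mathbb Ep^2)^2$.

**Fact 3** (Borell 1974). If $x$ is log-concave and $\phi$ is linear, then $\Pr(|\phi(x)|>a(\mathbb E\phi(x)^2)^{1/2})\le C_1e^{-c_1a}$ for $a\ge0$. Conditioning on a convex set preserves log-concavity.

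**Fact 4** (VC bound; Vershynin 2018, §8.3, with bounded differences). Take $n$ independent samples from $\nu$ and a family of sets of VC dimension at most $v$. With probability at least $1-e^{-v}$, every set $E$ in the family contains at most $n\nu(E)+C_1\sqrt{nv}$ samples.

### B.3 The Noise of a Permutation

**Lemma 1.** *Let $\pi$ be a uniformly random conjugate of a permutation with $k'$ fixed points, and let $\alpha=(k'-1)/(M-1)$. If $|a(i,l)|\le w_i$ for all $i,l$, then $\sum_ia(i,\pi(i))$ has mean*
$$\alpha\sum_ia(i,i)+\frac{1-\alpha}M\sum_{i,l}a(i,l),$$
*and its deviation from the mean is $C_1\|w\|$-subgaussian.*

*Proof.* We have $\Pr(\pi(i)=i)=k'/M$, and the other values of $\pi(i)$ are equally likely. This gives the mean.

First consider a uniformly random injection $\tau$, using the martingale of Maurey (1979). Reveal the values $\tau(i)$ in decreasing order of $w_i$. Two possible values of $\tau(i)$ can be coupled by a transposition that changes only the current term and at most one later term. The martingale increment is therefore at most $4w_i$. By Azuma's inequality, the centered sum $\sum_ia(i,\tau(i))$ is $C_1\|w\|$-subgaussian. This also covers sums over a uniformly random subset of given size, and in particular the contribution of the fixed points of $\pi$.

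Before conjugating, color the remaining arcs $i\to\pi(i)$ with three colors so that arcs of one color are vertex-disjoint. It suffices to treat one color, with $n\le M/2$ arcs. After conjugation, their tails form a uniform $n$-set $Q$, and their heads are given by a uniform injection $Q\to Q^c$. Given $Q$, the preceding paragraph controls the deviation from the conditional mean.

Omit rows with $w_i=0$. Let $\bar a_i=M^{-1}\sum_la(i,l)$ and $\Delta_i=\sum_{l\in Q}(a(i,l)-\bar a_i)/w_i$. The conditional mean is
$$\sum_{i\in Q}\bar a_i-\frac1{M-n}\sum_{i\in Q}w_i\Delta_i .$$
The first term is a sum over a random subset. The second has absolute value at most $2\|w\|(M^{-1}\sum_i\Delta_i^2/M)^{1/2}$. Each $\Delta_i$ is centered and $C_1\sqrt M$-subgaussian. Jensen's inequality gives $\mathbb E\exp(c_1M^{-1}\sum_i\Delta_i^2/M)\le2$, so the second term is also $C_1\|w\|$-subgaussian. ∎

### B.4 The Norm and the Denoiser

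The function (2) is convex and positively homogeneous. It is symmetric because $d$ is even, and it vanishes only at zero. Setting $\omega=0$ shows that feasible $s_j$ are nonnegative. The construction in part (b) below shows that it is finite.

**Lemma 2.**

*(a) For a standard Gaussian matrix $\Gamma$, $\ \mathbb E\sup_{\|X\|_\diamond\le1}\langle\Gamma,X\rangle\le2$.*

*(b) If $Y=Y_J$ has rank at most $K$ and $n=|J|\ge\Lambda^{-2d}N$, then $\|Y\|_\diamond\le2\Lambda\sqrt{2dKn}\,\|Y\|_F$.*

*(c) For all $X$ and $J$, $\ \|X_J\|_\diamond\le\Lambda(\|X\|_\diamond-\|X_{J^c}\|_\diamond)+\Lambda^{1-d}\|X\|_\diamond$.*

*Proof.* (a) Let $\psi(\omega)$ list the orthonormal basis polynomials, of which there are at most $M^d$. Let $\Psi$ have columns $\psi(\Gamma_j)$. For feasible $(s_j,p_j)$,
$$\langle\Gamma,X\rangle\le\sum_js_j+\sum_jp_j(\Gamma_j)\le\sum_js_j+\|[p_j]\|_*\|\Psi\|_{\rm op}.$$
The supremum is thus at most $\max\{1,\|\Psi\|_{\rm op}/\sqrt N\}$. Its square is at most $1+\|\Psi\Psi^\top-NI\|_F/N$. By Fact 2 and (4),
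$$\mathbb E\|\Psi\Psi^\top-NI\|_F^2\le N\,\mathbb E\|\psi\|^4\le N\,9^dM^{2d}\le N^2 .$$

(b) Put $\tau=\Lambda\sqrt{2dK}$. The univariate polynomial $\tau+\tau^{1-d}v^d-v$ is nonnegative, hence a sum of squares. For $y_j\ne0$ we may therefore take
$$s_j=\tau\|y_j\|,\qquad p_j=\tau^{1-d}\|y_j\|\,\big\langle y_j/\|y_j\|,\omega\big\rangle^d,$$
and we take both to be zero for zero columns. The $p_j$ span at most $K^d$ dimensions, and $\|p_j\|\le\tau^{1-d}(2d)^{d/2}\|y_j\|$. Hence $\|[p_j]\|_*\le\tau\Lambda^{-d}\|Y\|_F$. The total cost is at most $\tau(\sqrt n+\Lambda^{-d}\sqrt N)\|Y\|_F\le2\tau\sqrt n\|Y\|_F$.

(c) Take optimal $(s_j,p_j)$ for $X$. Zeroing columns does not increase a nuclear norm, so $\sum_{j\in J}s_j\le\|X\|_\diamond-\|X_{J^c}\|_\diamond$. Substituting $\omega/\Lambda$ for $\omega$ and multiplying by $\Lambda$ shows that $(\Lambda s_j,\Lambda^{1-d}p_j)$ is also feasible for $x_j$. Use these pairs for $j\in J$, and zero for the other columns. ∎

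Call $J$ *admissible* for the guess $k'$ if $|J|\ge\gamma_0N$ and $k_j=k'$ for all $j\in J$. The next lemma is uniform over the current estimates, which lets us reuse the same data at every scale.

**Lemma 3.** *With probability at least $1-e^{-M}$, the following holds for every $k'$, every admissible $J$, every $A$, every scale $t$ used by the algorithm, and all $x_j$ of norm at most $M^2$ in a common subspace of dimension at most $K$. With $n=|J|$,*
$$|\langle\Xi,Y\rangle|\le\sigma\big(\|Y\|_\diamond+\sqrt{nK}\,\|Y\|_F\big)\qquad\text{whenever }Y=Y_J. \tag{5}$$

*Proof.* Fix all the parameters. By Lemma 1, the columns of $\Xi_J$ are independent, centered and $C_1M/k$-subgaussian. Let $\mathcal K$ consist of the matrices $Y=Y_J$ with $\|Y\|_\diamond+\sqrt{nK}\|Y\|_F\le1$. Its Gaussian width is at most $2$, and its radius is at most $(nK)^{-1/2}$. Fact 1 with $a=\sqrt{nK}(\log M)^{3/4}$ gives (5) with $\sigma/2$ in place of $\sigma$, except with probability $2\exp(-nK\log^{3/2}M)$.

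Discretize a basis of the subspace and the coefficients of the $x_j$, so that each $x_j$ moves by at most $t/(4M)$. This changes each $\xi_j$ by at most $1$ in norm. It therefore changes the left side of (5) by at most $\sqrt n\|Y\|_F$.

For given $n$, there are $\exp(O((M^2+nK)\log M))$ choices of $k',J,A,t$ and the discretized parameters. Since $n\ge M^2$, a union bound completes the proof. ∎

In Sections B.4 to B.6 we work on this event.

**Lemma 4.** *Let $J$ be admissible and let $\widehat X$ solve (3).*

*(a) If $\dim V\le K$, then $\operatorname{rms}_J(\Pi_V\xi_j)\le\rho$.*

*(b) If also $V\subseteq H$, then $\operatorname{rms}_J(\Pi_V(u_j-\hat x_j))\le\rho$.*

*(c) If $R\ge\rho$ and $\|\Pi_Hu_j\|\le R$ on $J$, then $\operatorname{rms}_J(\hat x_j)\le3R$.*

*Proof.* Let $n=|J|$ and $\lambda=\Lambda\sigma$. Lemma 2(b) applies to $J$ by (4).

For (a), take $Y=\Pi_V\Xi_J$. Then $\|Y\|_F^2=\langle\Xi,Y\rangle$, and (5) with Lemma 2(b) gives $\|Y\|_F\le O(\Lambda\sigma\sqrt{nK})\le\rho\sqrt n$.

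For (b), optimality gives $\langle Z-\widehat X,Y\rangle\le\lambda\|Y\|_\diamond$ whenever the columns of $Y$ lie in $H$. Take $Y=\Pi_V(U-\widehat X)_J$. Then
$$\|Y\|_F^2=\langle Z-\widehat X,Y\rangle-\langle\Xi,Y\rangle\le(\lambda+\sigma)\|Y\|_\diamond+\sigma\sqrt{nK}\|Y\|_F\le O(\Lambda^2\sigma\sqrt{nK})\|Y\|_F .$$

For (c), comparing $\widehat X$ with $\widehat X_{J^c}$ in (3) gives
$$\tfrac12\|\widehat X_J\|_F^2\le\langle Z,\widehat X_J\rangle-\lambda\big(\|\widehat X\|_\diamond-\|\widehat X_{J^c}\|_\diamond\big).$$
Write $Z=U+\Xi$, and apply (5) and Lemma 2(c). The difference of norms cancels, leaving
$$\tfrac12\|\widehat X_J\|_F^2\le(R+\sigma\sqrt K)\sqrt n\,\|\widehat X_J\|_F+\Lambda^{-d}\lambda\|\widehat X\|_\diamond .$$
Comparison with zero gives $\lambda\|\widehat X\|_\diamond\le\frac12\|Z\|_F^2\le5NM^3$. By (4), the last term is at most $n$. Hence $\operatorname{rms}_J(\hat x_j)\le2(R+\sigma\sqrt K)+2\le3R$. ∎

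### B.5 The Subspace Search

**Lemma 5.** *Let $|J|\ge\gamma N$ and $\Lambda^q>1/\gamma$. With probability at least $(\gamma\mu/4)^q/(q+1)$, the output $W$ of the sieve has the following property. There is $J'\subseteq J$ with $|J'|\ge(\mu/4)^q|J|$ such that*
$$\operatorname{rms}_{J'}(\Pi_Vv_j)\le\kappa/6\qquad\text{for all }V\perp W\text{ with }\dim V\le r .$$

*Proof.* Let $J_i=J\cap I_i$, and let $\Sigma_i$ be the second-moment matrix of the vectors $\Pi_{W_i^\perp}v_j$ over $j\in J_i$. If $\|\Sigma_i\|_F^2\le\mu$, then $\operatorname{tr}(\Pi_V\Sigma_i)\le\sqrt{r\mu}=(\kappa/6)^2$. In that case $W_i$ and $J_i$ satisfy the displayed bound.

Otherwise, condition on the sampled index lying in $J_i$. Put $a=|J_{i+1}|/|J_i|$ and $a'=|I_{i+1}|/|I_i|$. Averaging over the index and over $\theta$ gives
$$\mathbb Ea=\|\Sigma_i\|_F^2>\mu,\qquad\mathbb Ea'\le\mu/(2\Lambda).$$
The second bound holds because the second-moment matrix over $I_i$ has norm at most $\mu/(2\Lambda)$ on $W_i^\perp$. Since $a-\Lambda a'\le1$, the event $a-\Lambda a'\ge\mu/4$ has conditional probability at least $\mu/4$.

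On this event, $|J_{i+1}|\ge(\mu/4)|J_i|$, and the ratio $|J_i|/|I_i|$ grows by a factor at least $\Lambda$. The ratio starts at $\gamma$ or more, so each successive step is of this kind with probability at least $\gamma\mu/4$. There cannot be $q$ such steps in a row, because the ratio is at most one. So with probability at least $(\gamma\mu/4)^q$, such steps lead to an index $i$ with $\|\Sigma_i\|_F^2\le\mu$. The sieve returns this index with probability $1/(q+1)$. ∎

**Lemma 6.** *Let $J$ be admissible, with the size scheduled in B.1. Suppose that every $u_j$, $j\in J$, is within distance $b$ of $S+T$, for one subspace $S$ of dimension at most $r$. With probability $M^{-O(1)}$, Algorithm 1 returns $T'\supseteq T$ for which there is an admissible $J'\subseteq J$ with the following properties. For $H'=A\cap T'^\perp$,*
$$\operatorname{rms}_{J'}(\Pi_Vu_j)\le2\rho+2\kappa b\qquad\text{for all }V\subseteq H'\text{ with }\dim V\le r, \tag{6}$$
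*and $\operatorname{rms}_{J'}(\Pi_{H'}u_j)\le2\rho+2b$.*

*Proof.* We maintain a set of columns on which $\|\Pi_Hu_j\|\le R$. This holds initially because $\|u_j\|\le\sqrt M$, and we always have $R\ge\rho$.

Consider one round. By Lemma 4(c), three quarters of the set have $\|\hat x_j\|\le6R$. Apply Lemma 5 to these columns, and Lemma 4(b) to the resulting subset $J'$. Writing $H'$ for the new value of $H$, we obtain
$$\operatorname{rms}_{J'}(\Pi_Vu_j)\le\kappa R+\rho\qquad\text{for all }V\subseteq H'\text{ with }\dim V\le r. \tag{7}$$
For $V=\Pi_{H'}S$, the hypothesis gives $\|\Pi_{H'}u_j\|\le\|\Pi_Vu_j\|+b$. Three quarters of $J'$ therefore satisfy $\|\Pi_{H'}u_j\|\le2\kappa R+2\rho+b$, which is the next value of $R$.

At the start of the last round,
$$R\le(2\kappa)^{q_0}(\sqrt M+\rho)+2(2\rho+b)\le6\rho+2b .$$
Then (7) gives (6). The last assertion follows from (6) with $V=\Pi_{H'}S$. ∎

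### B.6 Analysis of One Trial

The *class* of a column is the index of a nearest subspace or, in Theorem 1(b), the index of its law.

**Lemma 7.** *Consider the following property. Whenever $J$ is a set of at least $\gamma_0N$ columns of one class, and $\Theta$ is a linear map with $\|\Theta g_j\|\le1$ on $J$, there is $s\in\mathbb R^M$ with $\|s\|^2\le h$ such that at least half of $J$ satisfies $|(\Theta g_j)_i|\le s_i$ for all $i$.*

*(a) In the setting of Theorem 1(a), the property holds with $h=2r$.*

*(b) In the setting of Theorem 1(b), it holds with $h=\log^4M$, with probability at least $1-e^{-M}$.*

*Proof.* (a) Let $\Sigma$ be the second-moment matrix of the $\Theta g_j$ over $J$. It has rank at most $r$ and trace at most one. The average of $(\Theta g_j)^\top\Sigma^\dagger\Theta g_j$ is at most $r$, so this quantity is at most $2r$ on half of $J$. For those columns, Cauchy–Schwarz gives $(\Theta g_j)_i^2\le2r\Sigma_{ii}$. Take $s_i^2=2r\Sigma_{ii}$.

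(b) The property is unaffected by rescaling $\mathbf G$. Let $\nu$ be the law of the class and let $\mathcal C=\{x:\|\Theta x\|\le1\}$. Set
$$s_i=\log^2M\cdot\big(\mathbb E_\nu[(\Theta x)_i^2\mid x\in\mathcal C]\big)^{1/2},$$
or $s=0$ if $\nu(\mathcal C)=0$. Then $\|s\|^2\le\log^4M$. By Fact 3, the set
$$E=\{x\in\mathcal C:|(\Theta x)_i|>s_i\text{ for some }i\}$$
has measure at most $C_1Me^{-c_1\log^2M}\le\gamma_0/4$.

Such a set is a quadratic sublevel set minus an intersection of $2M$ halfspaces. These sets have VC dimension $O(M^2\log M)\le M^3$. By Fact 4 and (4), with the stated probability, each $E$ contains at most $\gamma_0N/2$ columns of its class. This holds simultaneously for all $\Theta$ and all classes. ∎

The *type* of column $j$ consists of its class and $k_j$. In the squared-error version, it also includes the least allowed $b$ with $b\ge\min_l\operatorname{dist}(g_j,\mathcal S_l)$. There are at most $M^{c+2}$ types. Define
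$$\Delta_j=\begin{cases}\Lambda^{33}r^2h^5\sigma^2&\text{in the entrywise version,}\\ C_1\big(\rho^2+\min_l\operatorname{dist}(g_j,\mathcal S_l)^2\big)&\text{in the squared-error version.}\end{cases}$$

**Proposition 1.** *Assume the event of Lemma 3 and, in the entrywise version, the property of Lemma 7. Let $J$ contain at least $M^{-c-3}N$ columns of one type. With probability at least $p_0$, a trial achieves $D(x_j,g_j)\le\Delta_j$ on at least $\gamma_0N$ columns of $J$.*

*Proof.* Suppose the trial's guesses agree with the type, and let $\mathcal S$ be the subspace of its class.

In the squared-error version, $u_j=g_j$ and $x_j=\Pi_{T'}z_j$. Lemmas 6 and 4(a) give $\operatorname{rms}_{J'}(g_j-x_j)\le3\rho+2b$. Since $b\le1+2\operatorname{dist}(g_j,\mathcal S)$, Markov's inequality proves the claim.

For the entrywise version, we maintain a subset of columns, again called $J$, a linear map $\Phi$ into $A$, and a set $B\subseteq A$. They satisfy, for all $j\in J$,
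$$\begin{gathered}\Pi_Ag_j-x_j=\Phi g_j+\zeta_j,\qquad\zeta_j\in T,\qquad\|\zeta_j\|_\infty\le t/2,\\ |(\Phi g_j)_i|\le t/2\quad\text{for }i\in A\setminus B.\end{gathered} \tag{8}$$
Initially this holds with $\Phi=I$, $\zeta_j=0$ and $B=\emptyset$. We show that one pass preserves (8) and adds at most $256\Lambda^2h\rho^2$ elements to $B$. As there are $O(1)$ passes, we may assume inductively that $\frac32\sqrt{|B|}\le\Lambda^2\sqrt h\,\rho=b$.

*Decomposing the view.* By (8), there is no clipping on $A\setminus B$. Put $\Phi_0=\Pi_{A\setminus B}\Phi/t$ and $e_j=\Pi_B(u_j-\zeta_j/t)$. Then
$$u_j=\Phi_0g_j+e_j+\zeta_j/t,\qquad\|e_j\|\le\tfrac32\sqrt{|B|}\le b. \tag{9}$$
Lemma 6 applies with $S=\Phi_0\mathcal S$, and gives $T'$ and $J'$. Write $\Pi=\Pi_{T'}$ and $\Pi^\perp=\Pi_A-\Pi$. Since $\kappa b=\rho$, the right side of (6) is $4\rho$.

*Regressing out the clipped entries.* Let $\mathcal Q$ be the orthogonal projection onto the row space of $\mathbf G_{J'}$, which has rank at most $r$. Let $E$ have columns $e_j$ for $j\in J'$ and zero elsewhere. Put $F=E\mathbf G_{J'}^\dagger$. Then $F$ maps into $B$, and $F\mathbf G_{J'}=E\mathcal Q$. Hence $\operatorname{rms}_{J'}(e_j-Fg_j)\le b$. Define
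$$\Theta=\Pi^\perp(\Phi_0+F),\qquad w_j=\Pi(e_j-Fg_j+\xi_j).$$
By (9) and $\Pi^\perp\zeta_j=0$, we have $\Theta\mathbf G_{J'}=\Pi^\perp U_{J'}\mathcal Q$. The column space $V$ of this matrix lies in $H'$ and has dimension at most $r$. Therefore
$$\|\Theta\mathbf G_{J'}\|_F=\|\Pi_VU_{J'}\mathcal Q\|_F\le\|\Pi_VU_{J'}\|_F\le4\rho\sqrt{|J'|}.$$
Lemma 4(a) gives $\operatorname{rms}_{J'}(w_j)\le b+\rho\le2b$. So at least half of $J'$ satisfies both $\|\Theta g_j\|\le8\rho$ and $\|w_j\|\le4b$.

By Lemma 7, half of these columns satisfy $|(\Theta g_j)_i|\le s_i$ for all $i$, where $\|s\|^2\le64h\rho^2$. They form the new $J$. Add to $B$ the coordinates with $s_i>1/(2\Lambda)$. There are at most $256\Lambda^2h\rho^2$ of them.

*The new error.* In the next two displays, $B$ is the set before this enlargement. Equations (8) and (9) give
$$\Pi_Ag_j-x_j=tu_j-te_j+\Pi_B\Phi g_j,\qquad \Pi^\perp u_j=\Theta g_j+(e_j-Fg_j)-\Pi(e_j-Fg_j).$$
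The updated estimate $x_j'=x_j+t\Pi(u_j+\xi_j)$ therefore satisfies
$$\Pi_Ag_j-x_j'=(t\Theta-tF+\Pi_B\Phi)\,g_j-tw_j .$$
Take the bracket as the new $\Phi$, and $-tw_j\in T'$ as the new $\zeta_j$.

Outside the old $B$, the rows of the new $\Phi$ are those of $t\Theta$. So $|(\Phi g_j)_i|\le t/(2\Lambda)$ outside the enlarged $B$. On every coordinate kept in line 3 of Algorithm 2,
$$|w_{ji}|\le\sqrt{\Pi_{ii}}\,\|w_j\|\le\frac{4b}{8\Lambda b}=\frac1{2\Lambda}.$$
Restricting all objects to the new $A$ proves (8) at scale $t/\Lambda$.

*Counting errors.* Since $\operatorname{tr}\Pi\le K$, each pass removes at most $64\Lambda^2b^2K$ coordinates. At termination, the error on $A\setminus B$ is at most $\delta/M$ per coordinate. For the remaining columns,
$$D(x_j,g_j)\le|A^c|+|B|+1=O(\Lambda^2b^2K)=O(\Lambda^{32}r^2h^5\sigma^2)\le\Delta_j .$$
The set sizes and the success probability are those scheduled in B.1. ∎

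### B.7 Proof of Theorems 1 and 2

**Almost every column receives a good candidate.** Call column $j$ *served* once some trial has achieved $D(x_j,g_j)\le\Delta_j$. While more than $N/M$ columns are unserved, one type contains at least $M^{-c-3}N$ of them. By Proposition 1, the next trial then serves $\gamma_0N$ new columns with conditional probability at least $p_0$. By the choice of $m$ and a Chernoff bound, at most $N/M$ columns remain unserved, except with probability $e^{-\Omega(M)}$.

On $[-1,1]$, both losses are symmetric and satisfy
$$\ell(v,v'')\le2\ell(v,v')+2\ell(v',v''),\qquad|\ell(v,v')-\ell(v,v'')|\le4\sqrt{\ell(v',v'')}. \tag{10}$$
Rounding and clipping increase $D(x_j,g_j)$ by at most one. The true column is itself a rearrangement of $\tilde g_j$. Hence a served column has a candidate $y^*$ with
$$D(y^*,g_j)\le4D(x_j^\circ,g_j)\le4(\Delta_j+1).$$

**The selection rule finds a good candidate.** Put $\alpha_j=(k_j-1)/(M-1)\ge k/(2M)$, and fix a rearrangement $y$ of $g_j$. Apply Lemma 1 with $a(i,l)=\ell(g_{jl},y_i)-\ell(g_{jl},g_{ji})$. The sum of $a(i,l)$ over all pairs is zero, because $y$ and $g_j$ have the same values. By (10), except with probability $2\exp(-c_1K\log^2M)$,
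$$\big|D(\tilde g_j,y)-D(\tilde g_j,g_j)-\alpha_jD(g_j,y)\big|\le\sqrt{K\,D(g_j,y)}\,\log M. \tag{11}$$

Fix a rounded basis. Column $j$ then has at most $\exp(O(K\log M))$ possible candidates, and this collection does not depend on $\mathbf P_j$. Call the column *exceptional* for the basis if (11) fails for one of them. This has probability at most $1/(3N)$, independently across columns. The probability of $M^3$ or more exceptional columns is thus at most $3^{-M^3}$.

There are $\exp(O(M^2\log M))$ rounded bases. Except with probability $e^{-M}$, each of them has fewer than $M^3$ exceptional columns. The bases used in the $m$ trials then have at most $mM^3\le N/M$ exceptional columns in total.

For any other served column, apply (11) to $\hat g_j$ and to $y^*$. Since $D(\tilde g_j,\hat g_j)\le D(\tilde g_j,y^*)$, we get
$$\sqrt{D(g_j,\hat g_j)}\le\sqrt{D(g_j,y^*)}+\frac{\sqrt K\log M}{\alpha_j}\le2\sqrt{\Delta_j+1}+2\sigma\sqrt K .$$
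Thus $D(g_j,\hat g_j)\le C_1\Delta_j$.

Every column has loss at most $4M$. The unserved columns, the exceptional columns and the failure events therefore contribute at most $C_1N$ to the expected loss. Consequently
$$\mathbb E\sum_jD(g_j,\hat g_j)\le C_1\sum_j\Delta_j .$$

In the entrywise version, each entry with error at least $\delta$ has loss one. Substituting $h=2r$ or $h=\log^4M$, with $\Lambda^{40}=M^\varepsilon$, proves Theorem 1. In the squared-error version, $\rho^2=\Lambda^{12}r\sigma^2$, which proves Theorem 2. ∎

### B.8 Proof of Theorem 3

We use Assouad's method. Let $s=\lfloor\min\{M^2/k^2,M/20\}\rfloor$, and take $n_0=\min\{r-1,\lfloor M/(2s)\rfloor\}$ disjoint blocks of $2s$ coordinates. Fix a balanced sign pattern on each block and on the remaining coordinates. Generate each column by multiplying the pattern on each block by an independent uniform sign. All columns are balanced, and they lie in one subspace of dimension at most $n_0+1\le r$.

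For balanced sign vectors $g$ and $y$, let $a$ count the coordinates where both equal $1$. Equally many coordinates have both equal to $-1$, and $a=(M+\langle g,y\rangle)/4$. Summing over the set of kept entries, the probability of observing $y$ from $g$ is
$$\varphi(a)=\sum_{i=0}^k\frac{\binom ai\binom a{k-i}}{\binom Mk\binom{M-k}{M/2-i}} .$$
For $a\ge M/8$, a termwise comparison gives
$$1\le\frac{\varphi(a+1)}{\varphi(a)}\le\exp\Big(\frac k{a-k}\Big)\le e^{14k/M}. \tag{12}$$

Let $g'$ differ from $g$ by the sign of one block, and define $a'$ from $g'$ and $y$. Then $a-a'=\frac12\sum_{i\in\text{block}}g_iy_i$, so $|a-a'|\le s$.

Generate $y$ from $g$. The shuffle creates one additional fixed point in expectation, so there are at most $k+10\le6k$ fixed points with probability at least $0.9$. Condition on the cycle type and apply Lemma 1. With probability at least $1/2$ overall,
$$a\ge M/5,\qquad|a-a'|\le C_1\big(ks/M+\sqrt s\big).$$
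On this event $a'\ge M/8$. Since $s\le M^2/k^2$, inequality (12) bounds $|\log\varphi(a)-\log\varphi(a')|$ by an absolute constant. The laws of the observation under $g$ and $g'$ therefore have total variation distance at most $1-c_1$.

The other columns are independent of this one and carry no information about its signs. For every coordinate in a block, any estimator thus has error at least $1$ with probability at least $c_1/2$. The blocks contain
$$2sn_0\ge c_1\min\{M,\ r(M/k)^2\}$$
coordinates. Summing over coordinates and columns gives the bound on average over $\mathbf G$, and hence for some $\mathbf G$. ∎
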